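# Shifting Regret, Tangent Planes, and Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the general shifting regret theorem of György & Szepesvári (2016) for twisted mirror descent. The potential is the tangent plane of the regularizer at the current prediction, evaluated at the comparator. Since this is affine in the comparator, the theorem reduces to a chain of three inequalities and needs no auxiliary lemma. We also derive their bound for matrix prediction, with two necessary corrections, without the Golden–Thompson inequality or any restriction on the step size.

## 1. Introduction

A forecaster in a changing environment is naturally compared with a moving sequence of predictors, and its regret should degrade gradually with the distance this sequence travels. Herbster & Warmuth (1998; 2001) obtained such guarantees by weight sharing and by projection, Zinkevich (2003) obtained them for gradient descent, and Cesa-Bianchi et al. (2012) treated sharing and projection together on the simplex. György & Szepesvári (2016), henceforth GS, allowed any Legendre regularizer and an arbitrary map after each mirror descent step. Their main theorem (Theorem 3 there) bounds the shifting regret of this algorithm on every time interval, and their matrix bound (Theorem 7 there) is an application of it.

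The proof in GS tracks the Bregman divergence between comparator and prediction. It quotes a one-step lemma, whose usual proof represents the update as a projection and combines the three-point identity with the generalized Pythagorean inequality. The resulting divergences do not telescope, so a second lemma inserts the missing ones and splits the error into four parts. Later analyses for general regularizers are also built on this divergence; see Orabona (2019, Section 14.1.1) and Eshraghi & Liang (2022) for plain mirror descent, and Jacobsen & Cutkosky (2022; 2023) for a broader framework.

In this paper we use a different potential. A Bregman divergence is the regularizer minus one of its tangent planes, and we keep only the tangent plane. The three hypotheses of GS then bound an intercept and two slopes, and the optimality condition of the update already has the form to which they apply. The projection step, the three-point identity, the Pythagorean inequality and the error decomposition all drop out. The closest precedent is the argument of Cesa-Bianchi et al. (2012), who telescope a cross entropy using the explicit formula for exponential weights. On the simplex, their potential agrees with ours up to sign and an additive constant.

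For matrices, GS also need the Golden–Thompson inequality, which they use in the manner of Tsuda et al. (2005) and Hazan et al. (2012). We replace it by a scalar inequality summed over pairs of eigenvectors. This removes their step-size condition and halves the last term of their bound.

## 2. Preliminaries

The setting is that of GS. Let $X$ be a finite-dimensional inner product space with a norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$, and let $K\subset X$ be convex and compact. In round $t$ the forecaster plays $w_t\in K$ and then observes a convex loss $\ell_t$, which has a subgradient $f_t$ at $w_t$. The regret against $u_q^s=(u_q,\dots,u_s)$ satisfies

$$
\mathcal R(u_q^s)=\sum_{t=q}^s\big(\ell_t(w_t)-\ell_t(u_t)\big)\le\sum_{t=q}^s\langle f_t,w_t-u_t\rangle. \tag{1}
$$

The regularizer $R$ is a Legendre function on a convex set $A\subset X$; in particular, it is convex and is differentiable on the interior $A^\circ$. Its *tangent* at $w\in A^\circ$ is the affine function

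$$
h_w(u)=R(w)+\langle\nabla R(w),u-w\rangle,\qquad u\in X,
$$

and its Bregman divergence is $D_R(u,w)=R(u)-h_w(u)$. As in GS, we assume $0\in A$, so that $D_R(0,\cdot)$ is defined.

We use one fact from calculus, *first-order optimality*: if $v$ minimizes $G$ over a convex set and $G$ is differentiable at $v$, then the tangent of $G$ at $v$ is at least $G(v)$ on that set. Indeed, the derivative of $G$ at $v$ toward any point of the set is nonnegative.

## 3. The twisted mirror descent algorithm

Fix $\eta>0$ and $w_1\in K\cap A^\circ$. We write the objective of round $t$ as

$$
G_t(u)=\eta\langle f_t,u-w_t\rangle+R(u)-h_{w_t}(u), \tag{2}
$$

with the additive constant chosen so that $G_t(w_t)=0$. Twisted mirror descent (TMD) computes

$$
v_{t+1}=\operatorname*{argmin}_{u\in K\cap A}G_t(u),\qquad w_{t+1}=\phi_{t+1}(v_{t+1}).
$$

Here $\phi_{t+1}$ is any map into $K\cap A^\circ$, and it may depend on the losses seen so far. The regret bound also refers to the unconstrained minimizer $\tilde v_{t+1}=\operatorname{argmin}_{u\in A}G_t(u)$, through the quantity

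$$
\delta_t=D_R(w_t,\tilde v_{t+1})-D_R(v_{t+1},\tilde v_{t+1}).
$$

That both minimizers exist and lie in $A^\circ$ is part of the setting of GS, and is needed for their statement to make sense.

### 3.1. Shifting regret

**Theorem 1** (GS, Theorem 3). *Suppose that for every $t$ the real numbers $L_t,M_t,N_t$ satisfy*

$$
\begin{aligned}
D_R(0,w_{t+1})-D_R(0,v_{t+1})&\le L_t,\\
\langle\nabla R(v_{t+1})-\nabla R(w_{t+1}),u\rangle&\le M_t\|u\|\quad\text{for all }u\in K\cap A,\\
\|\nabla R(w_{t+1})\|_*&\le N_t.
\end{aligned}
$$

*Then for all $u_1,\dots,u_{T+1}\in K\cap A$ and all $1\le q\le s\le T$,*

$$
\begin{aligned}
\eta\,\mathcal R(u_q^s)\le{}& D_R(u_q,w_q)-D_R(u_{s+1},w_{s+1})+R(u_{s+1})-R(u_q)\\
&+\sum_{t=q}^s\big(L_t+M_t\|u_t\|+N_t\|u_t-u_{t+1}\|+\delta_t\big).
\end{aligned}
$$

*Proof.* Every term of (2) other than $R$ is affine, so the tangent of $G_t$ at a point $v$ is obtained by replacing $R$ with $h_v$. At the interior minimizer $\tilde v_{t+1}$ this tangent is constant. Hence $G_t$ and $D_R(\cdot,\tilde v_{t+1})$ differ by a constant, and

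$$
\delta_t=G_t(w_t)-G_t(v_{t+1})=-G_t(v_{t+1}). \tag{3}
$$

By first-order optimality, the tangent of $G_t$ at $v_{t+1}$ is at least $-\delta_t$ at $u_t$. This is the first of the inequalities

$$
\begin{aligned}
\eta\langle f_t,w_t-u_t\rangle-\delta_t
&\le h_{v_{t+1}}(u_t)-h_{w_t}(u_t)\\
&\le h_{w_{t+1}}(u_t)-h_{w_t}(u_t)+L_t+M_t\|u_t\|\\
&\le h_{w_{t+1}}(u_{t+1})-h_{w_t}(u_t)+L_t+M_t\|u_t\|+N_t\|u_t-u_{t+1}\|.
\end{aligned}
$$

The second holds because the affine function $h_{v_{t+1}}-h_{w_{t+1}}$ has value $D_R(0,w_{t+1})-D_R(0,v_{t+1})$ at the origin and slope $\nabla R(v_{t+1})-\nabla R(w_{t+1})$. The third holds because $h_{w_{t+1}}$ has slope $\nabla R(w_{t+1})$.

Sum over $t=q,\dots,s$ and use (1). The tangents telescope to $h_{w_{s+1}}(u_{s+1})-h_{w_q}(u_q)$, which is the first line of the claimed bound since $h_w(u)=R(u)-D_R(u,w)$. $\square$

The first inequality of the chain is equivalent to the familiar one-step bound for mirror descent (see Beck & Teboulle, 2003). Written with tangents, it is the optimality condition itself. Usual proofs convert it into divergences and later expand those divergences to move the comparator, and both conversions are avoided here. The form (3) of the stability term is also familiar; see, e.g., Jacobsen & Cutkosky (2022, Lemma 1).

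## 4. Application to prediction with trace-bounded matrices

Let $X$ be the space of real symmetric $N\times N$ matrices, with $\langle U,V\rangle=\operatorname{tr}(UV)$, the trace norm $\|\cdot\|$, and its dual, the spectral norm $\|\cdot\|_*$. Let $A$ be the positive semidefinite cone. Fix $\tau>0$ and a closed convex set $K\subset\{U\in A:\operatorname{tr}U\le\tau\}$ containing $W_1=\frac\tau N I$. The losses are $\ell_t(W)=\langle F_t,W\rangle$ with $F_t$ in a set $\mathcal L\subset X$, and we put

$$
\Gamma=\sup_{W\in K,\,F\in\mathcal L}\langle W,F^2\rangle.
$$

The regularizer is $R(U)=\operatorname{tr}(U\log U-U)$. It is Legendre on $A$, with $\nabla R(W)=\log W$ (Lewis, 1996; Tsuda et al., 2005), so

$$
D_R(U,W)=\operatorname{tr}(U\log U-U\log W-U+W).
$$

The twist is the fixed-share update $W_{t+1}=(1-\alpha)V_{t+1}+\alpha W_1$, where $0<\alpha<1$.

Both minimizers of $G_t$ are positive definite. The unconstrained one is $\exp(\log W_t-\eta F_t)$. The constrained one exists by compactness, and it cannot be singular, because at a singular matrix $G_t$ has derivative $-\infty$ toward $W_1$. The eigenvalues of $W_{t+1}$ lie between

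$$
a=\alpha\tau/N\qquad\text{and}\qquad b=(1-\alpha)\tau+a.
$$

**Theorem 2.** *For every $\eta>0$ and all $U_1,\dots,U_T\in K$, with $U_{T+1}=U_1$,*

$$
\begin{aligned}
\mathcal R(U_1^T)\le\frac1\eta\Big\{&\tau+\|U_1\|(\log N-1)+\alpha\tau T+\log\frac1{1-\alpha}\sum_{t=1}^T\|U_t\|\\
&+\frac12\log\frac ba\,\sum_{t=1}^T\|U_t-U_{t+1}\|\Big\}+\frac{\eta T\Gamma}2.
\end{aligned}
$$

Theorem 7 of GS has the same form, but it requires $\eta\|F\|_*\le1$ on $\mathcal L$, ends with $\eta T\Gamma$, and has a constant $N^*$ in place of $\frac12\log(b/a)$. Its printed statement needs two corrections to match its proof.

- It sets $N^*=\log b$ if $b\ge1$ and $N^*=\log(1/a)$ otherwise. The proof needs a bound on $\|\log W_{t+1}\|_*$, namely $N^*=\max\{\log b,\log(1/a)\}$.
- It sets $U_{T+1}=U_T$, whereas the proof takes $U_{T+1}=U_1$.

Example 5 shows that the statement is false if either correction is omitted. The corrected statement follows from Theorem 2, since $\frac12\log(b/a)$ is the average of $\log b$ and $\log(1/a)$.

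We first record the resulting version of Corollary 8 of GS.

**Corollary 3.** *Let $T\ge2$, $\alpha=1/T$ and $P=\sum_{t<T}\|U_t-U_{t+1}\|$. Then*

$$
\mathcal R(U_1^T)\le\frac{\tau(3+\log N)+P\log(NT)}\eta+\frac{\eta T\Gamma}2.
$$

*If $\|F^2\|_*\le\gamma$ on $\mathcal L$, then $\Gamma\le\tau\gamma$. If, as in Hazan et al. (2012), matrices in $K$ have diagonal entries at most $\beta$ and each $F^2$ is diagonal with trace at most $\gamma$, then $\Gamma\le\beta\gamma$.*

*Proof.* We have $b/a\le NT$ and $\|U_T-U_1\|\le P$. Since $\log\frac1{1-\alpha}\le\frac1{T-1}\le1$, we also have $\log\frac1{1-\alpha}\sum_t\|U_t\|\le\|U_1\|+\tau$. Substitute these into Theorem 2. The bounds on $\Gamma$ are Hölder's inequality, for matrices and for their diagonals respectively. $\square$

The stability terms are controlled by the following lemma.

**Lemma 4.** *If $V,W$ are positive definite and $F$ is symmetric, then*

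$$
\langle F,W-V\rangle\le D_R(V,W)+\frac12\Big\langle\frac{V+2W}3,F^2\Big\rangle.
$$

*Proof.* For $x,y>0$, put $k(x,y)=x\log(x/y)-x+y$ and $m=(x+2y)/3$. Taylor's formula, followed by Jensen's inequality for the density $2(1-\theta)$ on $[0,1]$, whose mean is $1/3$, gives

$$
k(x,y)=(x-y)^2\int_0^1\frac{1-\theta}{y+\theta(x-y)}\,d\theta\ge\frac{(x-y)^2}{2m}. \tag{4}
$$

By the arithmetic–geometric mean inequality, all real $g,c$ therefore satisfy

$$
gc\,(y-x)\le c^2k(x,y)+\tfrac12mg^2. \tag{5}
$$

Take orthonormal eigenbases with $Vp_i=x_ip_i$ and $Wr_j=y_jr_j$, and set $c_{ij}=p_i^\top r_j$ and $g_{ij}=p_i^\top Fr_j$. Note that $p_i^\top(W-V)r_j=c_{ij}(y_j-x_i)$, and that each row and column of $(c_{ij}^2)$ sums to one. Computing traces in these bases gives

$$
\begin{aligned}
\langle F,W-V\rangle&=\sum_{i,j}g_{ij}c_{ij}(y_j-x_i),\\
D_R(V,W)&=\sum_{i,j}c_{ij}^2\,k(x_i,y_j),\\
\langle V+2W,F^2\rangle&=\sum_{i,j}(x_i+2y_j)\,g_{ij}^2.
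\end{aligned}
$$

The lemma is thus the sum of (5) over all pairs $(i,j)$. $\square$

The ingredients of this proof are known. Inequality (4) is the classical scalar step toward Pinsker's inequality, and the same derivation of it appears in Schmitt (2026, Lemma 5.1). The weights $c_{ij}^2$ are those of Klein's inequality and of Nussbaum & Szkoła (2009). Related estimates can be obtained from second derivatives of trace functions (Nesterov, 2007).

*Proof of Theorem 2.* Subtracting a linear function from $R$ changes neither $D_R$ nor the algorithm. We apply Theorem 1 to $R(U)-\mu\operatorname{tr}U$ with $\mu=\frac12\log(ab)$, whose gradient at $W$ is $\log W-\mu I$.

The twist preserves eigenvectors and sends each eigenvalue $\lambda\in(0,\tau]$ to $(1-\alpha)\lambda+a\in[a,b]$. Consequently

$$
\begin{aligned}
D_R(0,W_{t+1})-D_R(0,V_{t+1})=\operatorname{tr}(W_{t+1}-V_{t+1})&\le\alpha\tau,\\
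\log V_{t+1}-\log W_{t+1}&\preceq\log\tfrac1{1-\alpha}\,I,\\
\|\log W_{t+1}-\mu I\|_*&\le\tfrac12\log\tfrac ba.
\end{aligned}
$$

Every $U\in K$ is positive semidefinite with $\operatorname{tr}U=\|U\|$, so we may take $L_t=\alpha\tau$, $M_t=\log\frac1{1-\alpha}$ and $N_t=\frac12\log\frac ba$.

By convexity, $(V_{t+1}+2W_t)/3\in K$. Hence (3) and Lemma 4 give

$$
\delta_t=\langle\eta F_t,W_t-V_{t+1}\rangle-D_R(V_{t+1},W_t)\le\eta^2\Gamma/2.
$$

Finally, $U_{T+1}=U_1$ and $D_R\ge0$, so the first line of the bound in Theorem 1 is at most

$$
D_R(U_1,W_1)=\tau+\sum_i\lambda_i\Big(\log\frac{N\lambda_i}\tau-1\Big)\le\tau+\|U_1\|(\log N-1),
$$

where $\lambda_i\in[0,\tau]$ are the eigenvalues of $U_1$ and $0\log0=0$. Substituting these bounds into Theorem 1 finishes the proof. $\square$

**Example 5.** We show that both corrections to Theorem 7 of GS are necessary. Take $N=1$, $K=[0,\tau]$ and $\mathcal L=\{-1,1\}$, so that $b=\Gamma=\tau$.

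*The constant.* Let $\tau=1$, $\alpha=1/T$ and $\eta=T^{-1/2}$, with $T>100$. The printed $N^*$ is zero, so the printed bound is at most $5\sqrt T$, whichever $U_{T+1}$ is used. Choose $(F_t,U_t)=(1,0)$ if $W_t\ge1/2$, and $(F_t,U_t)=(-1,1)$ otherwise. The regret is at least $T/2>5\sqrt T$.

*The endpoint.* Let $T=2n$, $\eta=1/8$, $\alpha=e^{-\eta n}$ and $\tau=\alpha^{-1/2}$. Both definitions of $N^*$ give $n/16$. Choose $(F_t,U_t)=(1,0)$ for $t\le n$ and $(F_t,U_t)=(-1,\tau)$ afterwards.

The numbers $x_t=W_t/\tau$ satisfy $x_1=1$ and $x_{t+1}\le e^{-\eta F_t}x_t+\alpha$. Thus $x_{n+1+j}=O(\alpha e^{\eta j})$ uniformly for $0\le j<n$, and $\sum_{t=n+1}^{2n}x_t=O(1)$. The regret is therefore at least $\tau(n-O(1))$. With $U_{T+1}=U_T$, the claimed bound is $\tau(3n/4+O(1))$, which fails for large $n$.

## 5. Conclusion

With the tangent plane as potential, the shifting regret theorem of György and Szepesvári follows from first-order optimality and two estimates on affine functions. Its hypotheses, constants and negative terms are all unchanged. The corrected matrix bound needs in addition only the spectral theorem and a scalar inequality, and it holds for every step size.

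## References

A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 31(3):167–175, 2003.

N. Cesa-Bianchi, P. Gaillard, G. Lugosi, and G. Stoltz. Mirror descent meets fixed share (and feels no regret). In *NIPS*, 2012. arXiv:1202.3323.

N. Eshraghi and B. Liang. Dynamic regret of online mirror descent for relatively smooth convex cost functions. arXiv:2202.12843, 2022.

A. György and Cs. Szepesvári. Shifting regret, mirror descent, and matrices. In *ICML*, PMLR 48:2943–2951, 2016.

E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012. arXiv:1204.0136.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2):151–178, 1998.

M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *Journal of Machine Learning Research*, 1:281–309, 2001.

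A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. In *COLT*, 2022. arXiv:2203.00444.

A. Jacobsen and A. Cutkosky. Unconstrained online learning with unbounded losses. In *ICML*, 2023. arXiv:2306.04923.

A. S. Lewis. Convex analysis on the Hermitian matrices. *SIAM Journal on Optimization*, 6(1):164–177, 1996.

Yu. Nesterov. Smoothing technique and its applications in semidefinite optimization. *Mathematical Programming*, 110(2):245–259, 2007.

M. Nussbaum and A. Szkoła. The Chernoff lower bound for symmetric quantum hypothesis testing. *Annals of Statistics*, 37(2):1040–1057, 2009.

F. Orabona. *Online Learning: A Modern Introduction Using Convex Optimization*. arXiv:1912.13213, 2019 (section number from the revised version).

L. Schmitt. Relative entropy representations via tracial joint spectral measures. arXiv:2609.12547, 2026.

K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, 6:995–1018, 2005.

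M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
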